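\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{An Elementary Reduction for Maximum $st$-Flow in\\
Directed Planar Graphs with Vertex Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kaplan and Nussbaum proved that in a directed planar graph with one source and
one sink, vertex capacities do not increase the asymptotic time needed to find a
maximum flow. This gives an $O(n\log n)$ time algorithm, and an $O(n)$ time
algorithm when the source and the sink share a face. We give a short and
elementary proof of their theorem.

The flow that we construct is an average of simple paths, which are level curves
of a potential on the faces. A vertex meets only a short range of levels, so its
capacity is respected. Our reduction makes two calls to a planar maximum flow
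algorithm for arc capacities. The rest takes linear time, and consists of graph
traversals and two minimum spanning tree computations.
\end{abstract}

\section{Introduction}

A vertex capacity bounds the total flow that passes through a vertex. In a general
graph such a bound can be moved to an arc by splitting the vertex in
two~\cite{FF62}. In a planar graph the split may create crossings, and then the
fast planar algorithms no longer apply. These are the $O(n\log n)$ time algorithm
of Borradaile and Klein~\cite{BK09} and, for \emph{$st$-planar} graphs, whose
source and sink lie on a common face, the algorithm of Hassin~\cite{H81}, which
takes $O(n)$ time when combined with~\cite{HKRS97}.

Khuller and Naor~\cite{KN94} obtained the \emph{value} of a maximum flow with
vertex capacities by modifying the dual graph. In the primal graph their
modification replaces each vertex by a cycle, and gives the \emph{extended graph}
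used by Zhang, Liang and Chen~\cite{ZLC08}. The difficulty is to recover the flow
itself, because a flow in the extended graph may overload vertices of the original
graph.

Kaplan and Nussbaum~\cite{KN11} showed how to do this in linear time. Their proof
has three parts. First, planar cut duality shows that the two graphs have the same
maximum flow value. Second, a topological argument shows that no vertex is
overloaded if the flow on the original arcs is acyclic. Third, the flow is made
acyclic by two rounds of the circulation algorithm of Khuller, Naor and
Klein~\cite{KNK93}. The correctness of this step is proved by lifting an innermost
flow-cycle, arc by arc, to a residual cycle of the extended graph, and its running
time depends on the separator-based shortest path algorithm of Henzinger et
al.~\cite{HKRS97}. In his work on multiple sources and sinks, continued
in~\cite{EFMM21}, Wang~\cite{W19} replaces the first part by a direct routing
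argument and the second by a count of saddle vertices. He keeps the third part, and
we are not aware of a proof that avoids it.

Our proof keeps the extended graph and Wang's routing argument, and needs neither
the second part nor the third. We read the flow modulo its own value $F$. This
reveals a path along which the graph can be cut open, after which the flow is given
by a real potential on the faces. For each level between $0$ and $F$ we keep one
simple path of that level, and we integrate these paths. The potential varies by at
most $c(v)$ around a vertex $v$ of capacity $c(v)$, so at most $c(v)$ units pass
through $v$. We use no minimum cuts, residual graphs or shortest paths, and we never
have to prove that a flow is acyclic. We do call the maximum flow algorithm twice,
where \cite{KN11} calls it once; this does not affect the asymptotic bound.

The tools that we combine are old. Face potentials were used for maximum flow by
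Hassin~\cite{H81}, and modular ones go back to Tutte~\cite{T54}. Writing a planar
circulation as a sum of level curves is folklore. Cutting along a path is familiar
from minimum cut algorithms~\cite{IS79,R83}, where it is done in the dual graph. The
operation that selects our level curves is known in image analysis as grayscale
reconstruction~\cite{V93}.

Section~\ref{sec:pre} fixes notation and recalls some standard facts.
Section~\ref{sec:ext} defines the extended graph. We cut the graph open in
Section~\ref{sec:cut}, and extract a feasible flow in Section~\ref{sec:lev}.
Section~\ref{sec:alg} summarizes the algorithm and states the theorem.

\section{Preliminaries} \label{sec:pre}

Let $G=(V,E)$ be a simple directed graph with $n$ vertices, embedded in the plane.
Opposite arcs are drawn as separate curves, and we may assume that the underlying
graph is connected. No arc enters the \emph{source} $s$ and no arc leaves the
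\emph{sink} $t$. The other vertices are \emph{inner}. Each arc $e$ and each inner
vertex $v$ has a capacity, $c(e)$ or $c(v)$, in $[0,\infty]$. (A capacity on $s$ or
$t$ is expressed by an arc from a new source or to a new sink.) We assume that
every path from $s$ to $t$ meets a finite capacity, since otherwise there is no
maximum flow.

A \emph{flow} is a nonnegative function on the arcs whose inflow equals its outflow
at every inner vertex. Its \emph{value} is the inflow at $t$. It is \emph{feasible}
if it is at most $c(e)$ on each arc $e$, and its inflow is at most $c(v)$ at each
inner vertex $v$. A \emph{maximum flow} is a feasible flow of largest value. Every
flow of value $F$ decomposes into weighted simple cycles and weighted simple paths
from $s$ to $t$, where the paths have total weight $F$~\cite{FF62}. A
\emph{circulation} is a function on the arcs, with values in $\mathbb{R}$ or in
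$\mathbb{R}/F\mathbb{Z}$, whose inflow equals its outflow at \emph{every} vertex.

We write $\ell(e)$ and $r(e)$ for the faces on the left and on the right of an arc
$e$. The \emph{dual graph} is the undirected planar multigraph on the faces that has
an edge $\ell(e)r(e)$ for each arc $e$. For a function $\psi$ on the faces let
\[
   \delta\psi(e)=\psi(\ell(e))-\psi(r(e)).
\]
We need two textbook facts on a connected plane directed multigraph
(see~\cite[Sections 4.6 and 6.5]{D17}).
\begin{itemize}
\item[(P1)] The circulations are exactly the functions $\delta\psi$. Given a
circulation and a value for $\psi$ on one face, we obtain $\psi$ in linear time by
traversing a spanning tree of the dual graph.
\item[(P2)] If the faces are partitioned into two nonempty sets, each connected in
the dual graph, then the arcs that have one side in each set form a simple cycle of
the underlying undirected graph.
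\end{itemize}

\subsection{Bottleneck paths}

The only subroutine that we need besides maximum flow is the following well-known
one~\cite{H61,CT76,M04}.

\begin{lemma} \label{lem:bot}
Given a connected undirected planar multigraph with a root and with weights on the
vertices, we can find in linear time, for all vertices $h$, the minimum over the
paths from the root to $h$ of the largest weight on the path. The same holds for the
maximum of the smallest weight.
\end{lemma}
\begin{proof}
Give each edge the larger weight of its two ends, and take a minimum spanning tree.
For any threshold, the tree edges below the threshold connect the same pairs of
vertices as all edges below it. So the tree paths are optimal, and one traversal
gives all the values. To find the tree, repeat Bor\r{u}vka's step: delete loops, keep
only the lightest edge of each parallel class (using bucket sort), and contract the
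lightest edge at every vertex, breaking ties consistently. A step at least halves
the number of vertices, and a simple planar graph with $k$ vertices has fewer than
$3k$ edges, so the total time is linear. For the second claim, negate the weights.
\end{proof}

\section{The extended graph} \label{sec:ext}

Replace each inner vertex $v$, of degree $d$, by a clockwise directed cycle $C_v$ of
$d$ arcs, each of capacity $c(v)$. Attach the $d$ arcs of $G$ at $v$ to distinct
vertices of $C_v$, in their cyclic order. The result is the \emph{extended graph}
$H$. It is planar, has size $O(n)$, and has capacities only on arcs. (Cycles of
length one or two can be subdivided for a maximum flow algorithm that forbids them.
The undirected cycle of capacity $c(v)/2$ in \cite{ZLC08,KN11} is equivalent to
$C_v$: add $c(v)/2$ units of clockwise flow.)

The faces of $H$ are the faces of $G$ and one face $z_v$ inside each $C_v$. In
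particular, $H$ is $st$-planar if $G$ is. A \emph{corner} at $v$ is the angle between
two consecutive arcs at $v$, and we identify the corners at $v$ with the arcs of
$C_v$. Such an arc has $z_v$ on its right, and the face of $G$ that contains the
corner on its left. For an arc $e\in E$ incident to $v$, let $\ell_v(e)$ and $r_v(e)$
be the corners at $v$ on the left and on the right of $e$. Whether $e$ enters or
leaves $v$, conservation at its end on $C_v$ says that every flow $f$ in $H$
satisfies
\begin{equation} \label{eq:corner}
   f(e)=f(\ell_v(e))-f(r_v(e)).
\end{equation}

Let $F$ be the value of a maximum flow in $H$. It is finite, since a path from $s$ to
$t$ with only infinite capacities in $H$ would give one in $G$.

\begin{lemma} \label{lem:ext}
Every feasible flow in $G$ has value at most $F$. With two maximum flow computations
in $H$ we can find a feasible flow $f$ in $H$ of value $F$ that is at most $F$ on
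every arc.
\end{lemma}
\begin{proof}
As in \cite{W19}, decompose a feasible flow of $G$ into simple paths and cycles.
Route each of them clockwise along $C_v$ whenever it passes through $v$. An arc of
$C_v$ receives at most the inflow at $v$, so we get a feasible flow in $H$ of the same
value.

The first computation gives $F$. For the second, lower to $F$ every capacity that
exceeds $F$. The maximum value is still $F$, because the paths in a decomposition of a
maximum flow put at most $F$ units on any arc.
\end{proof}

If $F=0$ then the zero flow is a maximum flow in $G$. From now on we assume that
$F>0$, and $f$ denotes the flow of Lemma~\ref{lem:ext}.

\section{Cutting along a path} \label{sec:cut}

We look for a path of $G$ whose flow can be divided into a left part and a right part,
so that no flow passes from one side of the path to the other.

\begin{lemma} \label{lem:path}
In $O(n)$ time we can find a simple path $P$ from $s$ to $t$ in $G$, numbers
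$f^L(e),f^R(e)\ge0$ with sum $f(e)$ for each arc $e$ of $P$, and a number
$\lambda(v)\in[0,c(v)]$ for each inner vertex $v$ of $P$, such that both arcs $e$ of
$P$ at $v$ satisfy
\begin{equation} \label{eq:split}
   f^L(e)=f(\ell_v(e))-\lambda(v), \qquad f^R(e)=\lambda(v)-f(r_v(e)).
\end{equation}
\end{lemma}
\begin{proof}
Modulo $F$, the flow $f$ is conserved also at $s$ and $t$. So (P1) gives a function
$\rho$ from the faces of $H$ to $[0,F)$, and an integer function $x$ on the arcs of
$H$, with
\[
   f=\delta\rho+Fx .
\]
Since $0\le f\le F$ and $|\delta\rho|<F$, every value of $x$ is $0$ or $1$. Since
$\delta\rho$ is a circulation, $x$ is a flow of value $1$ in $H$, and its restriction to
$E$ is a flow of value $1$ in $G$. Let $P$ be any simple path from $s$ to $t$ in $G$ on
which $x=1$, and put
\[
   f^L(e)=\rho(\ell(e)), \qquad f^R(e)=F-\rho(r(e)), \qquad \lambda(v)=F-\rho(z_v).
\]
These numbers are nonnegative, and $f^L(e)+f^R(e)=\delta\rho(e)+F=f(e)$. If $e$ is an
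arc of $P$ at $v$, then \eqref{eq:corner}, applied to $x$, forces $x(\ell_v(e))=1$ and
$x(r_v(e))=0$. Hence
\[
   f(\ell_v(e))=\rho(\ell(e))-\rho(z_v)+F, \qquad f(r_v(e))=\rho(r(e))-\rho(z_v),
\]
which is \eqref{eq:split}. Finally, $\lambda(v)\le f(\ell_v(e))\le c(v)$.
\end{proof}

Now slit $G$ open along $P$. Each arc $e$ of $P$ becomes a left copy $e^L$ and a right
copy $e^R$. Each inner vertex $v$ of $P$ becomes $v^L$ and $v^R$, and every other arc at
$v$ stays with the copy on its side of $P$. Draw a new arc $a=(t,s)$ inside the slit,
and call the resulting connected plane multigraph $K$. The slit now consists of two
faces: $h_0=r(a)$, which borders the left copy of $P$, and $h_F=\ell(a)$, which borders
the right copy. Let $f'(e^L)=f^L(e)$, $f'(e^R)=f^R(e)$, $f'(a)=F$, and $f'=f$ on the
other arcs of $K$.

\begin{lemma} \label{lem:pot}
There is a real function $\psi$ on the faces of $K$ with $\delta\psi=f'$, $\psi(h_0)=0$
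and $\psi(h_F)=F$. For every inner vertex $v$ of $G$ it satisfies the following.
\begin{itemize}
\item[(i)] If $v$ is not on $P$, then the values of $\psi$ on the faces around $v$
differ by at most $c(v)$.
\item[(ii)] If $v$ is on $P$, then $\psi\le c(v)-\lambda(v)$ on the faces around $v^L$,
and $\psi\ge F-\lambda(v)$ on the faces around $v^R$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u\ne s,t$ be a vertex of $K$, so $u$ is an inner vertex $v$ of $G$ or a copy of $v$.
Label each corner at $u$ that comes from $G$ with the value of $f$ on its arc of $C_v$. If
$u$ is $v^L$ or $v^R$ then it has one more corner, in $h_0$ or $h_F$ respectively, which we
label $\lambda(v)$. All these labels lie in $[0,c(v)]$.

By \eqref{eq:corner} and \eqref{eq:split}, the value of $f'$ on any arc at $u$ is the
label on its left minus the label on its right. So, as we go clockwise around $u$, the
label rises by $f'$ at each incoming arc and falls by $f'$ at each outgoing arc. Thus
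$f'$ is conserved at $u$. Because of $a$, it is conserved also at $s$ and $t$. By (P1),
$f'=\delta\psi$ with $\psi(h_0)=0$, and then $\psi(h_F)=f'(a)=F$.

Around $u$, the function $\psi$ changes exactly as the label does, so $\psi$ equals the
label plus a constant. This proves (i). The constant is $-\lambda(v)$ at $v^L$ and
$F-\lambda(v)$ at $v^R$, which proves (ii).
\end{proof}

\section{From level curves to a feasible flow} \label{sec:lev}

The boundary of a set of faces $\{\psi\ge\theta\}$ may pass through a vertex many times.
To make it a simple cycle for all $\theta\in(0,F]$ at once, we fill the pits of $\psi$ and
then flatten its peaks. Let $D$ be the dual graph of $K$, and define
\begin{equation} \label{eq:ab}
   \alpha(h)=\min_{Q:\,h_0\to h}\ \max_{q\in Q}\psi(q), \qquad
   \beta(h)=\max_{Q:\,h_F\to h}\ \min_{q\in Q}\alpha(q),
\end{equation}
where $Q$ ranges over the paths of $D$ with the given ends, and $q$ over the faces on $Q$,
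including the ends. We have $\alpha\ge\alpha(h_0)=0$, and $\alpha(h_F)=F$ since $h_0$ and
$h_F$ are adjacent. Therefore $0=\beta(h_0)\le\beta\le\beta(h_F)=F$.

\begin{lemma} \label{lem:level}
Let $0<\theta\le F$, and let $\chi_\theta$ be the indicator function of
$\{\beta\ge\theta\}$. Then $\delta\chi_\theta$ is the indicator function of a simple
directed cycle $\Gamma_\theta$ of $K$, and every arc $e$ of $\Gamma_\theta$ satisfies
\begin{equation} \label{eq:level}
   \psi(r(e))<\theta\le\psi(\ell(e)).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:ab}, the set $A=\{\alpha<\theta\}$ is the component of $h_0$ in the subgraph
of $D$ induced by $\{\psi<\theta\}$, and $B=\{\beta\ge\theta\}$ is the component of $h_F$
in $D-A$. Since $D$ is connected, every component of $D-A$ has a neighbor in $A$, so the
complement of $B$ is connected. By (P2), the arcs with exactly one side in $B$ form a
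simple cycle $\Gamma_\theta$.

Let $e$ be such an arc, with sides $h\in B$ and $h'\notin B$. Then $h'\in A$, so
$\psi(h')<\theta$. Also $\psi(h)\ge\theta$, since otherwise $h$ would be in $A$. As
$\delta\psi(e)=f'(e)\ge0$, it follows that $h=\ell(e)$ and $h'=r(e)$. This gives
\eqref{eq:level}, and shows that $\delta\chi_\theta$ is $1$ on $\Gamma_\theta$ and $0$
elsewhere. The cycle is directed because $\delta\chi_\theta$ is a circulation.
\end{proof}

We return to $G$ by deleting $a$ and closing the slit. That is, we let
\begin{equation} \label{eq:g}
   g(e)=\begin{cases}
      \delta\beta(e^L)+\delta\beta(e^R) & \text{if $e$ is an arc of $P$,}\\
      \delta\beta(e) & \text{otherwise.}
   \end{cases}
\end{equation}

\begin{lemma} \label{lem:feas}
The function $g$ is a feasible flow of value $F$ in $G$.
\end{lemma}
\begin{proof}
Since $\delta\beta$ is a circulation and $\delta\beta(a)=F$, the function $g$ is conserved at
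the inner vertices and has value $F$. From $0\le\beta\le F$ we get
$\beta=\int_0^F\chi_\theta\,d\theta$. So for an arc $e$ of $K$, the number $\delta\beta(e)$
is the measure of the set of $\theta\in(0,F]$ for which $\Gamma_\theta$ contains $e$. By
\eqref{eq:level}, $0\le\delta\beta\le\delta\psi=f'$, and hence $0\le g\le f\le c$ on $E$.

A simple directed cycle enters a vertex at most once. So the inflow of $\delta\beta$ at a
vertex of $K$ is the measure of the set of $\theta$ for which $\Gamma_\theta$ visits it. We
bound this set using \eqref{eq:level} and Lemma~\ref{lem:pot}. Let $v$ be an inner vertex of
$G$. If $v$ is not on $P$, the set lies in an interval of length at most $c(v)$. If $v$ is on
$P$, the set lies in $(0,\,c(v)-\lambda(v)]$ for $v^L$ and in $(F-\lambda(v),\,F]$ for $v^R$,
and these two lengths add up to $c(v)$. In both cases the inflow of $g$ at $v$ is at most
$c(v)$.
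\end{proof}

\section{The algorithm} \label{sec:alg}

We build $H$, and find $F$ and $f$ by the two maximum flow computations of
Lemma~\ref{lem:ext}. We then find the path $P$ of Lemma~\ref{lem:path}, slit $G$ along it,
and compute $\psi$ by (P1). Two applications of Lemma~\ref{lem:bot} give $\alpha$ and
$\beta$, and we output the function $g$ of \eqref{eq:g}.

By Lemma~\ref{lem:feas} the output is a feasible flow of value $F$, and by
Lemma~\ref{lem:ext} no feasible flow has a larger value. Apart from the maximum flow
computations, every step takes $O(n)$ time. We have proved the theorem of Kaplan and
Nussbaum~\cite{KN11}.

\begin{theorem}
Let $G$ be a directed planar graph with $n$ vertices, one source, one sink, and capacities on
both arcs and vertices. A maximum flow in $G$ can be found by two maximum flow computations in
a directed planar graph of size $O(n)$ with arc capacities only, and $O(n)$ additional time.
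This graph is $st$-planar if $G$ is. Hence the problem has the same asymptotic time bound with
vertex capacities as without them.
\end{theorem}

Using \cite{BK09} for the two computations, the total time is $O(n\log n)$. For an
$st$-planar graph we use \cite{H81,HKRS97} instead, and the total time is $O(n)$. Undirected
graphs are covered by replacing each edge with two opposite arcs.

\end{document}
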